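\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPTIME}{\mathsf{EXPTIME}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\up}{{\uparrow}}
\newcommand{\set}[1]{\{#1\}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Learning temporal formulas with until and without conjunction\\ is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a formula of linear temporal logic (LTL) means finding a small formula that separates positive from negative words.
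Mascle, Fijalkow and Lagarde showed that every negation-free fragment without until has the \emph{short formula property}: a sample that can be separated at all can be separated by a formula of polynomial size. This puts learning in $\NP$. They left open whether the property survives the addition of until.
We answer this for all $32$ fragments that contain until.
With conjunction, the property holds.
Without conjunction, separating formulas may need exponentially many distinct subformulas, and learning is $\PSPACE$-complete. So is deciding whether any separating formula exists, even over a fixed alphabet and with one positive word.
On ultimately periodic words over a given set of propositions, the existence of a separating formula built from until alone is $\EXPTIME$-complete, hence provably not decidable in polynomial time.
The lower bounds rest on a pursuit game that characterises separability.
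\end{abstract}

\section{Introduction}

This paper is about the passive learning of Linear Temporal Logic ($\LTL$): we receive positive and negative words, and look for a small formula that holds on the former and fails on the latter.
Since Gold's theorem on automata~\cite{Gold78}, one expects problems of this kind to be $\NP$-complete.
Membership in $\NP$ is usually the easy half, because some short hypothesis simply lists the examples.

\medskip
Learning tools search for formulas of increasing size, with a SAT solver~\cite{NG18} or by enumeration~\cite{RRFN22,VFB24}, and often restrict the available operators.
A restricted fragment may be unable to list the examples.
It is then unclear how far the search has to go, and whether it will succeed at all.

\medskip
Extending~\cite{FL21}, Mascle, Fijalkow and Lagarde~\cite{MFL} classified the negation-free fragments built from $\F$, $\G$, $\X$, $\land$ and $\lor$ over finite words.
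All of them have the \emph{short formula property}, meaning that every separable sample has a separating formula of polynomial size, and each learning problem is either in $\mathsf{P}$ or $\NP$-complete.
Their conclusion asks whether the property still holds with the until operator $\U$.

\medskip
Three other works come close to this question.
Bordais, Neider and Roy~\cite{BNR25} prove $\NP$-completeness for fragments with until when the propositions are part of the input. They write the size bound in unary, so membership in $\NP$ is automatic.
Bordais and Neider~\cite{BN25} show that in any fragment $2^L$ distinct subformulas suffice for a separable sample of size $L$, which gives an exponential-time algorithm. They also give a lower bound on formula size for a fragment over ultimately periodic words.
Fortin et al.~\cite{FKRSWZ23} study separability with conjunction and the \emph{strict} until. Without ontologies, they obtain $\NP$-hardness for restricted query classes and a $\PSPACE$ upper bound.
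As far as we know, no hardness beyond $\NP$ had been proved for learning from finite words in a fragment of $\LTL$ given by a set of operators.

\paragraph{Our contributions.}
We determine exactly which negation-free fragments have the short formula property, and the complexity of the others.

\begin{theorem}\label{thm:main}
Let $Op \subseteq \set{\U,\F,\G,\X,\land,\lor}$.
\begin{enumerate}
\item If ${\U} \notin Op$ or ${\land} \in Op$, then $Op$ has the short formula property and the $\LTL(Op)$ learning problem is in $\NP$.
\item Otherwise, the $\LTL(Op)$ learning and separability problems are $\PSPACE$-complete. Moreover, for some $\varepsilon>0$ there are separable samples of arbitrarily large size $L$ all of whose separating formulas have at least $2^{L^\varepsilon}$ distinct subformulas.
Both lower bounds hold with one positive word over a fixed alphabet, which is $\set{a,b}$ if $\X \in Op$.
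\end{enumerate}
\end{theorem}

The case ${\U} \notin Op$ is due to~\cite{MFL}. The rest is organised as follows.
\begin{itemize}
\item Section~\ref{sec:np} proves the short formula property for the fragments containing $\set{\U,\land}$ (Proposition~\ref{prop:short}). The reason is that nested untils can simulate a disjunction in a left argument.
\item Section~\ref{sec:pspace} shows that formulas of size $2^{L(L+1)}$ suffice without conjunction, and that both problems are in $\PSPACE$ (Proposition~\ref{prop:upper}).
\item Section~\ref{sec:game} characterises separability without conjunction by a pursuit game (Lemmas~\ref{lem:win} and~\ref{lem:strategy}).
\item Sections~\ref{sec:next} and~\ref{sec:nonext} prove the lower bounds, with and without the next operator (Theorems~\ref{thm:next} and~\ref{thm:nonext}).
\item Section~\ref{sec:lasso} moves to ultimately periodic words over sets of propositions, the setting of~\cite{NG18,BNR25}. There, separability in $\LTL(\U)$ is $\EXPTIME$-complete (Theorem~\ref{thm:lasso}).
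\end{itemize}

\paragraph{Summary of results.}
Table~\ref{tab:summary} shows the picture for finite words.
Once until is present, conjunction is the only operator that matters for membership in $\NP$.
For instance, learning $\LTL(\U)$ is $\PSPACE$-complete, it remains so if we add $\F$, $\G$, $\X$ and $\lor$, and it drops to $\NP$ if we add $\land$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|l|}
\hline
Operators & Fragments & Worst-case minimal size & Learning problem\\
\hline
${\U} \notin Op$ \cite{MFL} & $32$ & polynomial & in $\NP$\\
${\U} \in Op$, ${\land} \in Op$ & $16$ & $O(L^3)$ & in $\NP$\\
${\U} \in Op$, ${\land} \notin Op$ & $16$ & between $2^{L^\varepsilon}$ and $2^{L(L+1)}$ & $\PSPACE$-complete\\
\hline
\end{tabular}
\caption{The $64$ negation-free fragments over finite words, for samples of size $L$.}
\label{tab:summary}
\end{table}

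\section{Preliminaries}

We use the setting of~\cite{MFL}, with until added.
Words are finite and non-empty over an alphabet $\Sigma$, and positions are numbered from $0$.

\paragraph{Syntax and semantics.}
The formulas of $\LTL(Op)$ are built from letters with the operators of $Op$. There is no negation and there are no constants.
A letter holds at the positions that carry it, and $\land,\lor$ are as usual.
At position $i$ of a word, $\X\phi$ holds if position $i+1$ exists and satisfies $\phi$, and $\F\phi$ (respectively $\G\phi$) holds if some (respectively every) position $j\ge i$ satisfies $\phi$.
Finally, $\alpha\U\beta$ holds at $i$ if $\beta$ holds at some $j\ge i$, called a \emph{witness}, and $\alpha$ holds on $[i,j)$. In particular $\beta$ implies $\alpha\U\beta$.
A word satisfies a formula if its position $0$ does.
Truth at a position depends only on the suffix starting there.
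The \emph{size} of a formula counts the nodes of its syntax tree.

\paragraph{The problems.}
A \emph{sample} is a pair $(P,N)$ of non-empty finite sets of words, and its size $L$ is their total length.
A formula \emph{separates} it if it holds on all of $P$ and fails on all of $N$.
The \emph{separability problem} asks whether some formula of $\LTL(Op)$ separates a given sample.
The \emph{learning problem} asks whether one of size at most $k$ does, with $k$ written in binary.

\begin{fact}\label{fact:closure}
Suppose that $w$ satisfies $\phi$.
\begin{enumerate}
\item If $a$ is the last letter of $w$, then every $wa^k$ satisfies $\phi$.
\item If $\phi$ has no $\G$, then every word with prefix $w$ satisfies $\phi$.
\item If $\phi$ has no $\X$, then $\phi$ holds on every word obtained from $w$ by duplicating letters or merging equal adjacent letters.
\end{enumerate}
\end{fact}

The first two items are proved by induction in~\cite{MFL} for formulas without until. In the case of $\alpha\U\beta$, the same witness works in the longer word. The third item is stutter invariance~\cite{PW97}.

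\paragraph{Chains.}
We write $\langle\alpha_1,\dots,\alpha_r\rangle\beta$ for $\alpha_1\U(\alpha_2\U(\cdots(\alpha_r\U\beta)))$, which is $\beta$ when $r=0$.

\begin{lemma}\label{lem:chain}
Let $\phi=\langle\alpha_1,\dots,\alpha_r\rangle\beta$ and let $i\le j$ be positions of a word.
\begin{enumerate}
\item If $\beta$ holds at $j$ and each $t\in[i,j)$ satisfies some $\alpha_{k_t}$, with $k_t$ non-decreasing in $t$, then $\phi$ holds at $i$.
\item If $\beta$ fails on $[i,j]$ and every $\alpha_k$ fails at $j$, then $\phi$ fails on $[i,j]$. If $\beta$ fails everywhere from $i$ on, so does $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, a downward induction on $t$ shows that $t$ satisfies $\langle\alpha_{k_t},\dots,\alpha_r\rangle\beta$, since each tail of the chain implies the longer tails. The second item is an induction on $r$.
\end{proof}

\section{Membership in NP: until with conjunction}\label{sec:np}

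\begin{proposition}\label{prop:short}
If $\set{\U,\land}\subseteq Op$, then every sample of size $L$ that is separable in $\LTL(Op)$ has a separating formula of size $O(L^3)$ in $\LTL(Op)$.
\end{proposition}

\begin{proof}
As in~\cite{MFL}, we start from a strongest formula $\chi_s$ for each word $s$.
Let $a_1\cdots a_r$ be $s$ if $\X\in Op$, and $s$ with equal adjacent letters merged otherwise.
Let $\theta_r=\G a_r$ if $\G\in Op$, and $\theta_r=a_r$ otherwise.
For $i<r$, let $\theta_i=a_i\land\X\theta_{i+1}$ if $\X\in Op$, and $\theta_i=a_i\land(a_i\U\theta_{i+1})$ otherwise.
The formula $\chi_s=\theta_1$ holds on $s$ and has size at most $4|s|$.
In each of the four cases, Fact~\ref{fact:closure} gives:
\begin{equation}\label{eq:chi}
\text{if some formula of $\LTL(Op)$ holds on $s$ and fails on $v$, then $\chi_s$ fails on $v$.}
\end{equation}
If ${\lor}\in Op$, the formula $\bigvee_{s\in P}\chi_s$ is therefore separating.

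Assume ${\lor}\notin Op$, and write $\|S\|$ for the total length of a set $S$.
We allow $v$ to be the empty word, on which every formula fails by convention.
We show by induction on $\phi$ that if $\phi$ holds on a non-empty set $S$ of words of length at most $L$ and fails on $v$, then so does a formula of size at most $5L\|S\|$.
The proposition follows by taking a conjunction over $v\in N$.
\begin{itemize}
\item If $\phi$ is a letter we keep it. If it is a conjunction, we use a conjunct that fails on $v$.
\item If $\phi=\X\psi$, we delete the first letter of every non-empty word, apply the induction hypothesis to $\psi$, and put $\X$ back.
\item Let $\phi$ be $\alpha\U\beta$ or $\F\beta$. Choose a witness in each word of $S$. Let $S'$ be the set of suffixes starting at the witnesses, and let $y_1,\dots,y_t$ be the suffixes starting before them, by decreasing length. Then $t\le\|S\|-\|S'\|$. Since $\beta$ holds on $S'$ and fails on $v$, the induction hypothesis gives a replacement $\beta'$. Each $y_i$ satisfies $\phi$, so $\chi_{y_i}$ fails on $v$ by~\eqref{eq:chi}. By Lemma~\ref{lem:chain}, $\langle\chi_{y_1},\dots,\chi_{y_t}\rangle\beta'$ holds on $S$ and fails on $v$. Its size is at most $5Lt+5L\|S'\|$.
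\item If $\phi=\G\psi$, then all suffixes of words of $S$ satisfy $\phi$. An immediate induction shows that a formula without $\lor$ holds on at most one one-letter word, so all words of $S$ end with the same letter $a$. We take $\langle\chi_{y_1},\dots,\chi_{y_t}\rangle\chi_a$, where the $y_i$ are the suffixes of length at least $2$ by decreasing length, and conclude in the same way.\qedhere
\end{itemize}
\end{proof}

A formula of polynomial size can be guessed and evaluated in polynomial time, so this proves the first item of Theorem~\ref{thm:main}.

\section{Membership in PSPACE}\label{sec:pspace}

The pigeonhole argument of~\cite{BN25} bounds the depth of a minimal formula by $2^L$, which allows a doubly exponential syntax tree. We show that the tree cannot branch that much.

\begin{proposition}\label{prop:upper}
If ${\land}\notin Op$, every separable sample of size $L$ has a separating formula of size at most $2^{L(L+1)}$. The $\LTL(Op)$ learning and separability problems are in $\PSPACE$, and the second reduces to the first in polynomial time.
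\end{proposition}

\begin{proof}
Let $\phi$ be a minimal separating formula.
The \emph{table} of a subformula is the set of positions of the sample at which it holds.
Two nodes on one branch have different tables, as otherwise the lower one could replace the upper one. So a branch has at most $2^L$ nodes.

We give each node a set of \emph{duties}, which are positions of positive words at which it holds.
The duties of the root are the first positions.
For a duty $i$, a node $\X\psi$ passes $i+1$ to its child, a node $\F\psi$ passes a witness, and a node $\G\psi$ passes all positions from $i$ on. A disjunction passes $i$ to one disjunct true at $i$. A node $\alpha\U\beta$ picks a witness $j$, and passes $j$ to $\beta$ and $[i,j)$ to $\alpha$.
Every node has a duty. Indeed, a highest node without duties would be a disjunct or the left argument of an until. Its sibling implies their parent and holds at all duties of the parent. As there is no negation, the sibling could then replace the parent.

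The \emph{weight} of a node is the number of positions that are at or after one of its duties in the same word. It lies in $[1,L]$ and does not increase from parent to child.
At a binary node, the leftmost duty in a given word goes to only one child, so the other child has strictly smaller weight.
Let $g(w)$ be the largest size of a subtree whose root has weight at most $w$.
Such a subtree consists of one branch with subtrees of weight at most $w-1$ attached to it. Hence $g(w)\le 2^L(1+g(w-1))$ with $g(0)=0$, and $g(L)\le 2^{L(L+1)}$.
Separability thus reduces to learning with $k=2^{L(L+1)}$.

A tree with at most $k$ nodes can be evaluated with a stack of height $1+\log_2k$, by treating larger subtrees first~\cite{SU70}.
We guess such an evaluation one operation at a time, storing only the tables on the stack and a counter up to $k$.
This takes polynomial space, and we conclude by Savitch's theorem~\cite{Sav70}.
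\end{proof}

\section{A pursuit game}\label{sec:game}

From now on ${\U}\in Op$, ${\land}\notin Op$, and there is one positive word $u$.
Games for temporal logic go back to Etessami and Wilke~\cite{EW00} for depth and to Adler and Immerman~\cite{AI03} for size, and Fortin et al.~\cite{FKRSWZ23} use simulations for separability with conjunction.
The distinctive feature of our game is that all negative words must be handled at once, with a single pointer in each.

The \emph{atoms} are the letters if $\X\notin Op$, and the formulas $\X^jc$ with $j\ge0$ and $c\in\Sigma$ if $\X\in Op$.
A piece called the \emph{fugitive} moves on $u$, and a piece called a \emph{token} moves on each negative word. All pieces start at position $0$.
A token \emph{blocks} the atoms that hold at its position.
For an atom $p$, a \emph{$p$-move} takes a piece from $i$ to any $j\ge i$ such that $p$ fails on $[i,j]$. If $p$ fails everywhere from $i$ on, the piece may also leave the board.
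A round goes as follows.
\begin{enumerate}
\item Learner plays an atom $p$ that no token blocks. If $p$ holds at the position of the fugitive, it is \emph{caught} and Learner wins.
\item Otherwise, Learner makes a $p$-move with each token.
\item The fugitive then makes a $p$-move.
\end{enumerate}
Learner loses if he cannot play, if the fugitive leaves the board, or if the game lasts forever.
A formula \emph{separates} a configuration if it holds at the fugitive and fails at all tokens on the board.

\begin{lemma}\label{lem:win}
If Learner has a winning strategy from a configuration, then a formula built from atoms and $\U$ separates it.
\end{lemma}

\begin{proof}
There are finitely many configurations, so we may argue by induction on the number of rounds he needs.
Let $p$ be his first atom. If it catches the fugitive, it is separating.
Otherwise let $f$ be the position of the fugitive, and $f'$ the first later position where $p$ holds. It exists because the fugitive cannot leave.
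For each reply $i\in[f,f')$, the induction hypothesis gives $\alpha_i$ that holds at $i$ and fails at the new positions of all tokens.
By Lemma~\ref{lem:chain}, $\langle\alpha_f,\dots,\alpha_{f'-1}\rangle p$ is separating.
\end{proof}

For the converse we have to deal with $\F$, $\G$ and $\lor$.
A formula is \emph{basic} if it is an atom or has the form $\X^j\G\gamma$, with $j=0$ when $\X\notin Op$.
It is \emph{normal} if it is built from basic formulas with $\lor$ and $\U$; its \emph{parts} are the formulas appearing in this construction.
To normalise a formula of $\LTL(Op)$, replace $\F\psi$ by $(\bigvee_{c\in\Sigma}c)\U\psi$, distribute $\X$ over $\lor$ and $\U$, and replace $\X^j$ by $\X^L$ when $j>L$.
This preserves truth at all positions of the sample. Over a fixed alphabet, a formula with $d$ distinct subformulas becomes a normal formula with $O(dL)$ distinct parts.

Let $a$ be the last letter of $u$. A token is an \emph{escort} if its current suffix is $ya^k$, where $y$ is a non-empty suffix of the current suffix of the fugitive, and where $k\ge|u|$ if $\X\in Op$.

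\begin{lemma}\label{lem:strategy}
Let $\phi$ be a normal formula separating a configuration with the fugitive at $f$. Suppose that there is an escort, or that $\phi$ has no $\G$.
Then Learner can play a round so that either he wins, or after every reply the fugitive is on the board and a proper part $\phi'$ of $\phi$ separates the new configuration.
The atom depends only on $\phi$ and $f$. The move of a token depends only on $\phi$, $f$ and its current suffix, and $\phi'$ only on $\phi$, $f$ and the reply.
\end{lemma}

\begin{proof}
Descend through disjunctions to a part $\psi$ that holds at $f$ and is not a disjunction. It is still separating.
Continue the descent until a basic formula is reached, passing at an until to its right argument and to a witness, and at a disjunction to a true disjunct. Make all choices by a fixed rule.
We obtain a basic formula $\theta$ that implies $\psi$, and a position $f'\ge f$ where $\theta$ holds, such that $\psi$ holds on $[f,f']$.

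Suppose that $\theta=\X^j\G\gamma$. Let the escort be at $ya^k$, where $y$ starts at position $e\ge f$ of $u$.
If $e\le f'$ then $y$ satisfies $\psi$, and so does $ya^k$ by Fact~\ref{fact:closure}.
If $e>f'$, note that $ua^k$ satisfies $\theta$ at $f'$ by the same fact, and that $|ya^k|>j$. So $ya^k$ satisfies $\theta$, hence $\psi$.
Both cases contradict separation.

So $\theta$ is an atom. No token blocks it, and Learner plays it.
If it does not catch the fugitive, then $\psi=\alpha\U\beta$ and $\theta$ implies $\beta$.
Learner moves each token to the first position from its own where $\alpha$ fails, or off the board if there is none. Since $\psi$ fails at the token, $\beta$ fails all along the way, so this is a $\theta$-move.
Now $\alpha$ and $\beta$ fail at all tokens.
The fugitive stays in $[f,f')$, where $\psi$ holds, so $\alpha$ or $\beta$ holds at its new position.
\end{proof}

Iterating the lemma defines the \emph{strategy of $\phi$}, which maintains a \emph{current part}.
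It catches the fugitive in finitely many rounds, provided there is always an escort or $\phi$ has no $\G$.
It also never gives the fugitive a chance to \emph{escape}, by which we mean leaving the board or reaching a suffix $y$ while some token is at $ya^k$. No formula separates the latter configuration, by Fact~\ref{fact:closure}.

\section{Lower bounds with the next operator}\label{sec:next}

\begin{theorem}\label{thm:next}
Let $\set{\U,\X}\subseteq Op$ and ${\land}\notin Op$. Separability in $\LTL(Op)$ is $\PSPACE$-hard over $\set{a,b}$ with one positive word.
For every $k$, there is such a sample of size $k^{O(1)}$ that is separable, and whose separating formulas all have at least $2^k/k^{O(1)}$ distinct subformulas.
\end{theorem}

We reduce from the truth of quantified Boolean formulas~\cite{SM73}.
Let $\Phi=Q_1x_1\cdots Q_{n-1}x_{n-1}\,\Delta$, where $n\ge2$ and $\Delta$ is a disjunction of $m\ge1$ terms, each a conjunction of literals.
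Tokens will store the values of the variables, and the fugitive will choose the universal ones by where it stops.

\subsection*{Words over sets of actions}

The \emph{actions} are the $m$ terms and the $4n+2$ \emph{levels}
\[
h_0,\ c_0,\quad g_1,\ s_1,\ h_1,\ c_1,\quad\dots,\quad g_n,\ s_n,\ h_n,\ c_n,
\]
which we number from $0$ in this order. Let $E_i=\set{c_i}$ for $i<n$, and let $E_n$ be the set of terms.
We first describe words whose letters are sets of actions. A letter \emph{blocks} its elements and \emph{permits} the other actions. Let $\top$ be the letter that blocks everything.

The \emph{control word} is $C_1C_1'D_1\cdots C_nC_n'D_n\top$, where the permitted sets are
\[
C_i:\ E_i\cup\set{c_{i-1}},\qquad C_i':\ E_i,\qquad D_i:\ E_i\cup\set{h_{i-1},c_{i-1},g_i,s_i,c_i},
\]
except that $D_n$ also permits $h_n$.

For a variable $x_i$ and $v\in\set{0,1}$, let $V_v$ block the terms with a literal that is false when $x_i=v$. If $x_i$ is universal, $V_0$ also blocks $g_i$. Writing $[A]$ for the letter that permits exactly the actions listed in $A$, the word of $x_i$ is
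\[
V_0\,[c_i]\,V_1\top\quad\text{if $x_i$ is existential},\qquad
V_0\,[s_i]\,[s_i,c_i]\,[c_i]\,V_1\top\quad\text{if $x_i$ is universal}.
\]

\subsection*{The binary encoding}

Let $M=3n+1$, $K=(m+1)M$, $R=(4n+2)K$, and
\[
u=b^R\,a^K\,b^{R+1}\,a.
\]
The \emph{offset} $o(q)$ of an action $q$ is $R-\ell K$ for level number $\ell$, and $tM$ for term number $t\in[1,m]$. Offsets are distinct multiples of $M$ in $[M,R]$.
We identify $q$ with the atom $\X^{o(q)}a$.
Among the first $R$ positions of $u$, level $\ell$ holds exactly on $[\ell K,(\ell+1)K)$, and a term holds exactly on a non-empty final part of the last level.
We say that $q$ is \emph{behind} a fugitive at $f<R$ if $f\ge R-o(q)+K$.

Each word above has length at most $M$. We encode it by the binary word of length $R+M$ that has $a$ at position $o(q)+d$ when its letter number $d$ blocks $q$, and $b$ elsewhere.
As long as only actions are played, a token behaves on the encoding exactly as on the original word.
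These encodings are negative words. We add the following ones.
\begin{itemize}
\item The \emph{frame} has length $|u|+1$, with $b$ at the offsets and $a$ elsewhere.
\item For each action $q$, the \emph{trap} of $q$ has length $|u|+1$, with $a$ at position $o(q)+2$ and at the positions $o(q')+1$ for $q'\ne q$, and $b$ elsewhere.
\item The \emph{shadow} is $bu$, and the \emph{tail} is $b^{R+1}a^{|u|+1}$.
\end{itemize}
At position $0$, none of these words blocks an action.

\begin{lemma}\label{lem:actions}
Suppose that Learner follows the strategy of a separating formula and that the fugitive stays within the first $R$ positions. Then there is always an escort, and every atom played is an action that is not behind the fugitive.
\end{lemma}

\begin{proof}
We use induction on the number of rounds.
Since only actions have been played so far, the tail token is still in its prefix $b^{R+1}$, so it is an escort.
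The fugitive cannot escape, so the next atom $\X^jc$ has $j<|u|$.
Align the shadow with $u$ at their right ends. The shadow token is strictly to the left of the fugitive: had it reached or passed the fugitive, the latter could have followed it and escaped.

The frame token has not moved, because each position $o(q)+1$ of the frame carries $a$. It blocks every $\X^ja$ with $j<|u|$ that is not an action.

If no trap token has moved, then together they block every $\X^jb$ with $j<|u|$.
The token of the trap of $q$ can move only when $q$ is played, only by one step, and it then blocks all other actions.
So at most one trap token has moved, say that of $q$, and only $q$ has been played since.
The other traps still block every $\X^jb$ with $j\ne o(q)+1$.
As $q$ was not behind the fugitive and did not catch it, the fugitive is at some $f<R-o(q)$. The shadow token is at $f-1$ or earlier, so it blocks $\X^{o(q)+1}b$.

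Hence Learner plays an action $q$. After his move, the tail token corresponds to a position $e\ge R+K$ of $u$ such that $e+o(q)$ lies in the factor $b^{R+1}$.
If $q$ were behind the fugitive, then $q$ would fail on $[f,e]$, and the fugitive could escape to $e$.
\end{proof}

\subsection*{Correctness of the reduction}

\emph{Phase $i$} opens when an action of $E_i$ is first played, and phase $0$ is the period before phase $1$.
By the definition of the control word, phases open in order, and phase $i$ opens with the control token on $C_i$. Until phase $i+1$ opens, this token stays between $C_i$ and $C_{i+1}$, so it blocks $h_i$ if $i<n$.

\begin{lemma}\label{lem:complete}
If $\Phi$ is true, Learner wins.
\end{lemma}

\begin{proof}
He never moves the frame, trap, shadow and tail tokens.
He ensures that just before phase $i$ the fugitive is on level $h_{i-1}$, the control token is on $C_i$, and the tokens of $x_1,\dots,x_{i-1}$ are on letters $V_v$ that follow a winning strategy for $\Phi$.

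For $i<n$ he plays $c_i$ and moves the control token to $D_i$. If $x_i$ is existential, he also moves its token to the value he wants.
The fugitive is now on one of $h_{i-1},c_{i-1},g_i,s_i,h_i$. It is caught in the next round unless it is on $h_i$, or on $g_i$ with $x_i$ universal.
In the latter case Learner plays $s_i$, which keeps the fugitive on $g_i$, and moves the token of $x_i$ to $[s_i,c_i]$. He then plays $c_i$ and moves this token to $V_1$. Now the fugitive is caught unless it is on $h_i$.
Finally he plays $c_i$, which keeps the fugitive on $h_i$, and moves the control token to $C_{i+1}$.

For $i=n$ he plays a true term and moves the control token to $D_n$. No level from $h_{n-1}$ on is blocked any more, so he catches the fugitive.
\end{proof}

Given a strategy $\tau$ of the universal player of $\Phi$, we let the fugitive play as follows, always using the first position of a level.
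If it is on $h_{i-1}$ when phase $i<n$ opens, it moves to $h_i$, unless $x_i$ is universal and $\tau$ chooses $1$.
In that case it moves to $g_i$ and waits until the token of $x_i$ goes beyond $[s_i,c_i]$. The action of that round is necessarily $c_i$, and the fugitive then moves to $h_i$. In all other rounds it stays put.

\begin{lemma}\label{lem:sound}
If Learner follows the strategy of a separating formula against this fugitive, then phase $n$ opens. At that time the tokens store an assignment that follows $\tau$ and satisfies the term played.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:actions}, Learner wins and plays only actions that are not behind the fugitive.
The fugitive cannot be caught on $h_i$ during phase $i<n$, nor while it waits on $g_i$, which the token of $x_i$ blocks. So all phases open.

When phase $i+1$ opens, the token of $x_i$ is on $V_0$ or $V_1$, since its other letters block $E_{i+1}$.
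If the fugitive were still waiting, the token would be on $V_0$. Then $s_i$ would never be permitted again, and $g_i$ would be blocked forever, contradicting the victory of Learner.
So the fugitive is on $h_i$, and the value is $1$ if $\tau$ chose $1$.
If $\tau$ chose $0$, then $s_i$ has been behind the fugitive whenever it was permitted, so the value is $0$.
For $i<n-1$ the value never changes afterwards, because $s_i$ and $c_i$ are behind the fugitive.
The term that opens phase $n$ is not blocked, so it is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:next}]
By Lemmas~\ref{lem:win}, \ref{lem:complete} and~\ref{lem:sound}, the sample is separable if and only if $\Phi$ is true, and it is built in polynomial time.

For the size bound, apply the reduction to the true formula
\[
\forall y_1\cdots y_k\ \exists x_1\cdots x_k\ \forall z_1\cdots z_k\quad
\Big(\bigwedge_i\neg z_i\Big)\lor\bigvee_i(z_i\land x_i\land y_i)\lor\bigvee_i(z_i\land\neg x_i\land\neg y_i),
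\]
and let Learner follow a separating normal formula.
For $y\in\set{0,1}^k$, let $\psi_y$ be the current part when the fugitive that chooses $y$ arrives on $h_k$.
Suppose that $\psi_y=\psi_{y'}$ and $y_i\ne y'_i$. Continue both plays with a fugitive that sets only $z_i$ to $1$.
The tokens of the variables $x_j$ and $z_j$ have not moved yet. By the last assertions of Lemma~\ref{lem:strategy}, the two continuations have the same atoms and the same moves of these tokens and of the fugitive.
So $x_i$ gets the same value in both plays, whereas Lemma~\ref{lem:sound} gives $x_i=y_i$ in one and $x_i=y'_i$ in the other.
Hence there are $2^k$ distinct parts, and normalisation costs only a factor $O(L)$.
\end{proof}

\section{Lower bounds without the next operator}\label{sec:nonext}

\begin{theorem}\label{thm:nonext}
There is a fixed alphabet over which both conclusions of Theorem~\ref{thm:next} hold for all $\set{\U}\subseteq Op\subseteq\set{\U,\F,\G,\lor}$.
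\end{theorem}

This is the most delicate construction, because the atoms are now letters and a token blocks only one of them at a time.
We first build negative words that force Learner to play along a fixed graph. We then encode a quantified formula in the loops that he takes.

Let $\Phi=\forall x_1\exists x_2\cdots\forall x_{n-1}\exists x_n\,\Gamma$, where $n$ is even and $\Gamma$ is in conjunctive normal form. We assume that $x_1$ does not occur in $\Gamma$ and that no clause contains a variable twice.

\subsection*{The control graph}

The alphabet is $\set{0,1,\dots,3r}$ for a large constant $r$.
For $j\in\set{1,2,3}$, \emph{stage $j$} consists of the letters from $\lo_j=(j-1)r+1$ to $\hi_j=jr$.
The directed graph $H$ has vertices labelled by letters.
Its \emph{main cycle} $1\to2\to\dots\to3r\to1$ has one vertex for each non-zero letter. We call its vertices $\hi_j$ the \emph{tops}, and we name two of its arcs in each stage:
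\[
\sigma_j=(\lo_j+2\to\lo_j+3),\qquad\sigma'_j=(\lo_j+6\to\lo_j+7).
\]
We add paths from $\hi_j$ back to $\lo_j$ through new vertices, called the \emph{loops} of stage $j$, according to the patterns
\[
\text{stage 1: }\ e_1\,(e_1^0\,\up\mid e_1^1)\,\up,\qquad
\text{stage 2: }\ e_2\,(e_2^0\mid e_2^1)\,\up\,\up\,\up\,\up,\qquad
\text{stage 3: }\ e_3.
\]
Each symbol stands for one arc, and a bracket stands for two branches that merge again. A loop through $e_j^v$ has \emph{value} $v$.
The arcs shown, the branching and merging vertices, and the two ends of the loop are separated from one another by at least four further arcs.

The new vertices of stage $j$ are labelled by letters of stage $j$ that differ by at least $10$ from each other and from $\lo_j$ and $\hi_j$.
Labels increase along the arcs $\up$ and decrease along all other arcs of the loops.
This is possible for large $r$, because the loops of a stage form an acyclic graph even after the arcs $\up$ are reversed.
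The arcs $\sigma_j,\sigma'_j,e_j,e_j^v$ are \emph{marked}. Marked arcs and arcs $\up$ have pairwise disjoint labels. The spacing also gives:
\begin{enumerate}
\item[(H1)] Distinct arcs have distinct unordered pairs of labels, and these pairs form a triangle-free graph.
\item[(H2)] If a marked arc has labels $x$ and $y$, it is the only undirected path of length at most $3$ from a vertex labelled $x$ to a vertex labelled $y$.
\end{enumerate}

Two successive $h$-moves form an $h$-move, so we count consecutive rounds with the same letter as one round.
A play is \emph{legal} if its letters label vertices $v_0,v_1,\dots$ with $v_0=\hi_3$ and $v_1=\lo_1$, such that for $t\ge1$ either $v_{t+1}=v_{t-1}$ or $v_{t-1}\to v_t\to v_{t+1}$ is a directed path.
We say that $v_t$ is played in round $t$. The \emph{current arc} is the arc joining $v_{t-1}$ and $v_t$; in round $0$ it is the main arc into $\hi_3$.
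Thus a legal play follows a directed walk, its \emph{route}, but may oscillate on an arc before it \emph{enters} the next one.
It is \emph{straight} if it never oscillates.
A new \emph{turn} starts whenever the route is about to enter $\hi_3\to\lo_1$.
The \emph{completed part} of the route ends at its last visit to a top.

\subsection*{Walls and shelters}

A word is \emph{gentle} if no letter $x$ is immediately followed by a letter smaller than $x-1$.
Fix a gentle word $J_j$ over stage $j$ that starts with $\hi_j$, ends with $\lo_j$, and has a factor $xy$ for all letters $x<y$ of the stage.
Let $\kappa$ exceed the length of every loop.
A \emph{wall} is a word $Y_3Y_2Y_1\hi_3$, where $Y_j$ is either $J_j^\kappa$ or the decreasing word $\hi_j(\hi_j-1)\cdots\lo_j$. In the second case, stage $j$ is \emph{open}.
The word $Y_3Y_2Y_1$ is gentle, starts with $3r$, and ends with $1$.

A token \emph{respects} a wall in a round of a legal play if at the end of the round it is either to the left of the wall, or inside $Y_3Y_2Y_1$ and subject to two conditions:
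\begin{enumerate}
\item[(W1)] if the current arc is in a loop of stage $j$, the token is not to the right of $Y_j$;
\item[(W2)] if the current arc is a main arc other than $\hi_3\to\lo_1$, the letter under the token is larger than the letter played.
\end{enumerate}
In particular, such a token is to the left of the wall whenever $\hi_3$ is played and the current arc is the main arc into $\hi_3$.

\begin{lemma}\label{lem:wall}
In a legal play, suppose that a token is to the left of a wall initially, or is not to its right when some turn starts. Then the first later round in which it does not respect the wall, if there is one, has its current arc in a loop of an open stage.
\end{lemma}

\begin{proof}
Assume that the wall has been respected so far, and consider the current arc.
While only $x$ and $y$ are played, no piece passes from the first letter of a factor $xy$ to the second.

Let the arc be $\hi_3\to\lo_1$. When the turn started, the token had just made a $\hi_3$-move, so it was to the left of the last letter of the wall. It remains so, because the wall ends with $\lo_1\hi_3$.

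Let the arc be in a loop of a stage $j$ that is not open. By (W2), the token was to the left of $Y_j$ when the loop was entered. Every copy of $J_j$ contains the labels of every arc of the loop as a factor. So during the $t$-th arc the token is not beyond the $t$-th copy, and (W1) holds.

Let the arc be another main arc. Let $h$ be the letter played and $h'$ the previous one, so $h\le h'+1$.
If the token is inside the wall before its move, its letter is larger than $h'$. This is (W2) for the previous round, unless the previous arc was $\hi_3\to\lo_1$ or the end of a loop. In those cases $h'=\lo_j$ for some $j$, and the token is neither to the right of $Y_j$ nor on $\lo_j$.
As the token does not block $h$, its letter is larger than $h$.
Whether the token starts inside the wall or to its left, gentleness implies that it meets $h$ in $Y_3Y_2Y_1$ before any smaller letter. So (W2) holds.
\end{proof}

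Let $B_j$ be the wall in which only stage $j$ is open, and $B^{(3)}$ the wall with no open stage.
Renumbering the stages cyclically gives walls $B^{(j)}$ with no open stage that start and end with $\hi_j$. Lemma~\ref{lem:wall} applies to them with the renumbered order, so:
\begin{equation}\label{eq:wall}
\parbox{0.85\textwidth}{A token that starts to the left of $B^{(j)}$ never passes it, and is to its left whenever $\hi_j$ is played and the current arc is the main arc into $\hi_j$.}
\end{equation}

Let $M=Cn$, where $C$ is a large constant depending only on $H$.
The \emph{shelter} of a marked arc $e$ with labels $x,y$ is $S(e)=(yx)^M$.
When the route enters $e$, the letters $x$ and $y$ are played in succession. Between these two rounds no token is in $S(e)$, and a fugitive in $S(e)$ is about to be caught.

\subsection*{The negative words}

\paragraph{Guards.}
The words $c$ for $c\ne\hi_3$ and $c\,\hi_3$ for $c\notin\set{\hi_3,\lo_1}$ force the first two letters of a play.
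For later rounds, consider every directed walk $p_0\cdots p_k$ with $k\ge1$ that starts at a top $\hi_j$ and has no top among $p_1,\dots,p_{k-1}$. There are finitely many, since every cycle meets a top.
Let $(v',v)$ be $(p_{k-1},p_k)$ or $(p_k,p_{k-1})$, with labels $h',h$.
Let $c\notin\set{h',h}$ be a letter that labels no $v''$ with $v'\to v\to v''$.
For each such choice we add the \emph{guard}
\[
A\ \bar p_k\cdots\bar p_1\ B^{(j)},
\]
where $\bar p_i$ is the label of $p_i$. Here $A=(c\,h\,h')^M$ if some arc has the labels $\set{c,h}$, and $A=(c\,h)^M$ otherwise.
We will delete up to two initial letters of $A$ in the proof of Lemma~\ref{lem:complete2}. This does not affect the next lemma.

\begin{lemma}\label{lem:legal}
Every play is legal.
\end{lemma}

\begin{proof}
Consider a legal play ending with $v',v$, and a letter $c$ that would make it illegal.
Let $p_0\cdots p_k$ be the end of the route, from the last top it has left, and consider the corresponding guard.
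Associate $p_0$ with the first letter of the wall, and $p_i$ with the letter $\bar p_i$.
By~\eqref{eq:wall}, the token was to the left of the wall just before $p_0\to p_1$ was entered.
Since then, whenever $p_i$ was played, the token was to the left of the position associated with $p_i$. This is clearly preserved by a step to $p_{i-1}$. For a step to $p_{i+1}$, the token is at most at the position of $\bar p_{i+1}$, and can neither be on it nor pass it.

Suppose that $A=(ch)^M$. The token was in $A$ when $p_k$ was last played. If $v\ne p_k$, it has made one $h$-move since, and $A$ ends with $h$. So it is in $A$ after an $h$-move, and it blocks $c$.

Suppose that $A=(chh')^M$. After the last $h'$-move, the token was in $A$ or on $\bar p_k=h$. It was on neither $h'$ nor $h$, so it was on a letter $c$ of $A$. The next letter is $h$, so it is still there and blocks $c$.
\end{proof}

\paragraph{Detectors.}
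For a sequence $d_1\cdots d_k$ of marked arcs in which consecutive arcs differ, with $d_k$ in stage $j$, the \emph{detector} is $S(d_1)\cdots S(d_k)B^{(j)}$.
Once the route has entered $d_1,\dots,d_i$ in this order, the token is beyond the first $i$ shelters. If $i=k$, then by~\eqref{eq:wall} the route cannot reach its next top, which is $\hi_j$.
So \emph{the completed part of the route never has $d_1\cdots d_k$ as a subsequence}.
We add detectors for:
\begin{enumerate}
\item[(D1)] $(\sigma_j\sigma'_j)^{3n+8}$, for $j\in\set{1,2,3}$;
\item[(D2)] $(e_j\sigma_j)^{n/2}e_j$ and $e_3e_j$, for $j\in\set{1,2}$;
\item[(D3)] for each clause, the following sequence. For $i=1,\dots,n$, with $j=1$ if $i$ is odd and $j=2$ otherwise, it lists $e_j$, followed by $e_j^v$ if $x_i=v$ falsifies a literal of the clause.
\end{enumerate}
Between two visits to tops, a route has bounded length and contains some $\sigma_j\sigma'_j$. By (D1), every route therefore has length $O(n)$, independently of $M$. We choose $C$ so that $M$ exceeds three times this length.

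Call a route \emph{regular} if its loops outside stage $3$ are exactly $n$ loops of stages $1,2,\dots,1,2$, in this order.
Their values assign $x_1,\dots,x_n$. A regular route contains a sequence of (D3) exactly when this assignment falsifies the clause.

\paragraph{The clock.}
The last negative word is $\big(S(e_3)\,B_1\,S(e_3)\,B_2\big)^{n/2}\,0$.

\begin{lemma}\label{lem:clock}
If some turn contains a loop of stage $3$ and no other loop, and is followed by another turn, then the route before it contains $n$ loops of stages $1,2,\dots,1,2$ in this order.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wall}, during this turn the clock token respects every wall that it had not passed when the turn started.
When $e_3$ is entered, it is in no shelter. It is in no wall either, since it would have to be to the left of that wall when the route returns to $\hi_3$.
So it had passed all walls before the turn.
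For each wall, consider the first round of the play in which the token does not respect it. These rounds come in the order of the walls, and by Lemma~\ref{lem:wall} they lie in loops of stages $1,2,\dots,1,2$.
\end{proof}

\subsection*{The positive word}

Let $W=(3r)(3r-1)\cdots1$ and let $g$ be any guard. We set
\[
u=Z_0\,WW\,Z_1\,WW\cdots Z_{n+1}\,WW\,Z_{n+2}\ g.
\]
For $k<n$, the \emph{zone} $Z_k$ is $S(e_1^0)$ if $k$ is even and $S(e_2)$ if $k$ is odd. The remaining zones are
\[
Z_n=Z_{n+1}=S(e_3)\,S(\sigma_1)\,S(e_3)\,S(\sigma_1)\,S(e_3),\qquad Z_{n+2}=0.
\]
The fugitive needs two arcs $\up$ to get from a zone to the next one.
For odd $i$, it asks for $x_i=v$ by standing in $Z_{i-1+v}$.
If Learner takes the other value, the fugitive falls behind or gets ahead, and finishes outside $Z_n$ and $Z_{n+1}$.

\begin{lemma}\label{lem:complete2}
If $\Phi$ is true, Learner wins.
\end{lemma}

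\begin{proof}
Learner uses a straight play. For $i=1,\dots,n$, he plays a turn without loops and then a turn with one loop, which assigns $x_i$. He ends with a turn without loops and three turns with one loop of stage $3$ each. Suppose that the fugitive is never caught.

\emph{The fugitive.}
Suppose that in some round the fugitive is to the left of the occurrence of the played letter $h$ in some copy of $W$.
Then the same holds in the next round, with the next copy if the arc is $\up$, and with the same copy otherwise. Indeed, in the latter case the new letter is either smaller than $h$, or it is $h+1$, which immediately precedes $h$ in $W$.
When $\hi_3$ is played, the fugitive is therefore to the left of the whole copy.

This has two consequences.
First, at the end of a turn without loops the fugitive is in no copy of $W$, since it would have been to the left of the letter $1$ of that copy when $1$ was played.
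Second, a turn with $t$ arcs $\up$ followed by a turn without loops advances it by at most $\lfloor t/2\rfloor$ zones.
It advances by at least one zone if it starts in $S(e)$ and the turn enters $e$.

For odd $i$, we maintain that the fugitive is in $Z_{i-1}$ or $Z_i$ before the turn of loop $i$; for $i=1$ it is in $Z_0$.
Learner gives $x_i$ the value $0$ in the first case and $1$ in the second. Either way, the fugitive is in $Z_i$ before the turn of loop $i+1$.
Learner chooses $x_{i+1}$ by a winning strategy for $\Phi$, and the fugitive goes to $Z_{i+1}$ or $Z_{i+2}$.
So it starts the last three turns in $Z_n$ or $Z_{n+1}$. They enter $e_3,\sigma_1,e_3,\sigma_1,e_3$, which pushes it beyond this zone. But they have no arc $\up$, so it ends to the left of the next copy of $W$, a contradiction.

\emph{The tokens.}
It remains to see that no token has to block this play. Learner always knows his next three letters.
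The tokens that force the first two letters leave the board in the first two rounds.

Consider a token in the prefix $A$ of a guard, or in a shelter $S(e)$ while $e$ is not entered. Consider the maximal runs of consecutive rounds whose letters occur in this periodic word.
If the period is $2$, such a run has length $1$ by (H1).
If the period is $chh'$, then (H1) shows that no arc has the labels $\set{c,h'}$ and that $h',h,c$ are never played in succession. So a run has length at most $2$, or is $c,h,h'$.
In the round before a run, the token moves to a letter that is absent from the run. If the run is $c,h,h'$, it moves to $h'$, and steps to $c$ when $h$ is played.
We delete up to two initial letters of $A$ so that the token starts on the letter required by the fixed beginning of the play.
The token advances by at most two positions per round, so it does not run out of room. This deals with the guards.

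A detector token stays in $S(d_i)$ until the vertex preceding the arc $d_i$ is played. The label of this vertex is in no shelter, so the token can then move to $S(d_{i+1})$.
The route is regular, satisfies $\Gamma$, and contains none of the sequences (D1)--(D3). So the token never has to leave its last shelter.

The clock token crosses its $i$-th wall at an arc $\up$ of loop $i$, with labels $p<q$. When $p$ is played it moves to the letter $p+1$ of the open stage, and when $q$ is played it moves to the next shelter or to the final $0$. It is thus on $0$ before $e_3$ is entered.
\end{proof}

\begin{lemma}\label{lem:sound2}
For every strategy $\tau$ of the universal player that sets $x_1=0$, the fugitive has a strategy with the following properties. There is always an escort. If the fugitive is caught, then the route is regular, and its assignment follows $\tau$ and satisfies $\Gamma$.
\end{lemma}

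\begin{proof}
The fugitive never goes beyond $Z_{n+2}$, and by~\eqref{eq:wall} the token of $g$ stays on the board. This token is an escort.
By Lemma~\ref{lem:legal}, the next vertex played is always a neighbour of the current one, and $0$ is never played.

\emph{Staying in a shelter.}
In $S(e)$, the fugitive advances by one step whenever its letter labels a neighbour of the vertex just played.
As long as no endpoint of $e$ is played, (H2) shows that this step is allowed, that the fugitive is not caught, and that it makes at most one step per arc of the route. So the shelter is long enough.
Inside $Z_n$ and $Z_{n+1}$, it moves from $S(e)$ to the next shelter of the zone, if there is one, when the vertex preceding $e$ is played.

\emph{Changing zones.}
During a loop of stage $1$ or $2$, the letter $3r$ is not played, so the first position of a copy of $W$ is safe.
From there or from the preceding zone, the fugitive can cross this copy at an arc $\up$ with labels $p<q$. It moves to the letter $p+1$ when $p$ is played, and waits there, which is safe because $p+1$ labels no vertex of the loop. When $q$ is played, it moves to the position just after the copy.
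To leave its zone, it steps to the first position of the next $W$ when the vertex preceding $e_1^0$ or $e_2$ is played. At that time the route is committed to two or four arcs $\up$ respectively.

The fugitive can therefore choose its number of zones of advance as follows, stopping for good at $Z_{n+2}$:
\begin{itemize}
\item in a loop of stage $1$ and value $1$, it advances by $0$;
\item in a loop of stage $1$ and value $0$, it advances by $1$, or by $0$ if it is not in $S(e_1^0)$;
\item in a loop of stage $2$, it advances by $1$ or $2$, deciding after it has seen the value, or by $0$ if it is not in $S(e_2)$.
\end{itemize}
Whatever it chooses, it can be caught only in the last shelter of $Z_n$ or $Z_{n+1}$, during a loop of stage $3$, and after the route has entered $e_3,\sigma_1,e_3,\sigma_1$ in this order.

\emph{The choices.}
If the loops stop following the pattern $1,2,\dots,1,2$ of length $n$, the fugitive takes the least advance from then on. Otherwise it plays as follows.
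As long as Learner has followed $\tau$, the fugitive is in $Z_{i-1+v}$ before each odd loop $i$, where $v$ is the value that $\tau$ gives to $x_i$.
If Learner takes this value, the fugitive is in $Z_i$ after loop $i$, and uses loop $i+1$ to restore the invariant (after loop $n$ it goes to $Z_n$).
If he takes $1$ instead of $0$, the fugitive takes the least advance from then on. It is still in $Z_{i-1}$ after loop $i+1$ and gains at most one zone per later loop, so after loop $n$ it is at most in $Z_{n-2}$.
If he takes $0$ instead of $1$, the fugitive takes the greatest advance from this loop on. It is in $Z_{i+1}$ after loop $i$ and gains two zones per even loop, so after loop $n$ it is in $Z_{n+2}$.

\emph{Conclusion.}
Suppose that the fugitive is caught. This happens in a loop of stage $3$, so all earlier loops are in the completed part.
By (D2), all loops of stages $1$ and $2$ precede the first $e_3$.
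Hence the turn containing the second $e_3$ of the sequence $e_3,\sigma_1,e_3,\sigma_1$ satisfies the hypothesis of Lemma~\ref{lem:clock}. By that lemma and (D2), the route is regular.
Since the fugitive is in $Z_n$ or $Z_{n+1}$, Learner has followed $\tau$. By (D3), the assignment satisfies $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonext}]
The sample is built in polynomial time over a fixed alphabet.
If $\Phi$ is true, it is separable in $\LTL(\U)$ by Lemmas~\ref{lem:complete2} and~\ref{lem:win}.
If it is separable in $\LTL(Op)$, then Lemmas~\ref{lem:strategy} and~\ref{lem:sound2} show that every $\tau$ loses, so $\Phi$ is true.

For the size bound, take $n=4k+2$ and let $\Gamma$ express $x_{2i+1}=x_{2k+2i+2}$ for $i\in[1,k]$. Let Learner follow a separating normal formula.
For $y\in\set{0,1}^k$, let $\tau$ set $x_{2i+1}=y_i$ and the other universal variables to $0$.
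Record the current part and the position of the fugitive just after $e_2$ is entered in loop $2k+2$.
From then on the behaviour of the fugitive depends neither on $y$ nor on the tokens. By Lemma~\ref{lem:strategy}, the recorded pair therefore determines all remaining letters.
These determine the values $x_{2k+2i+2}$, which are equal to $y_i$ by Lemma~\ref{lem:sound2}.
So there are at least $2^k/|u|$ distinct parts.
\end{proof}

Together with Proposition~\ref{prop:upper}, Theorems~\ref{thm:next} and~\ref{thm:nonext} prove the second item of Theorem~\ref{thm:main}.

\section{Ultimately periodic words}\label{sec:lasso}

In this section a set of propositions is part of the input, and letters are sets of propositions. Examples are infinite words $xy^\omega$ given by $x$ and $y$. The atomic formulas, and the atoms of the game, are the propositions.
Such words have finitely many suffixes, so Lemma~\ref{lem:win}, and Lemma~\ref{lem:strategy} for formulas without $\G$, hold with the same proofs.
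The weight argument of Proposition~\ref{prop:upper} fails, because a piece can come back to an earlier suffix.

\begin{theorem}\label{thm:lasso}
On ultimately periodic words, separability in $\LTL(\U)$ and in $\LTL(\U,\lor)$ is $\EXPTIME$-complete, even with one positive word. In particular it is not in $\mathsf{P}$.
\end{theorem}

\begin{proof}
For the upper bound, compute the at most $2^L$ tables of formulas by saturation, as in~\cite{BN25}.
For the lower bound, we bend the words of Section~\ref{sec:next} into cycles, using actions as propositions.

\emph{Programs.}
A program is a list of $n$ instructions, executed cyclically on Boolean variables that are initially $0$.
At \textsf{raise}~$x$ and \textsf{lower}~$x$, Learner may set $x$ to $1$ and to $0$ respectively. At \textsf{ask}~$z$, his opponent sets $z$. At \textsf{test}~$\Delta$, Learner loses unless the disjunction of terms $\Delta$ is true.
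He wins if a variable $\mathit{acc}$ is $1$ at the end of some pass through the list.

Take an alternating machine with polynomial space and binary branching, which accepts on its first cell, and encode its configurations by bits $x_j$.
Each bit of the next configuration is a function $f_j$ of boundedly many $x$'s, of a bit $e$ resolving existential choices, and of a bit $z$ resolving universal ones.
Write \textsf{choose}~$x$ for \textsf{raise}~$x$; \textsf{lower}~$x$. The program starts with
\[
\textsf{choose }e;\quad\textsf{lower }z;\quad\textsf{test }\neg z;\quad\textsf{ask }z.
\]
For each $j$ it then chooses $y_j$ and tests $y_j=f_j$. Next, for each $j$ it chooses $x_j$ and tests $x_j=y_j$. Finally it chooses $\mathit{acc}$ and tests that $\mathit{acc}$ indicates acceptance.
Learner wins this program exactly when the machine accepts, which is $\EXPTIME$-hard to decide~\cite{CKS81}.

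\emph{The sample.}
Indices are taken modulo $n$.
If instruction $i$ is a test, let $E_i$ contain a fresh action for each of its terms. Otherwise let $E_i=\set{c_i}$.
The positive word repeats the blocks $\set{g_i}\set{s_i}\set{h_i}(\set{c_i}\cup E_i)$ for $i=1,\dots,n$, starting at $h_n$.
The control word is $(C_1C'_1D_1\cdots C_nC'_nD_n)^\omega$, without the exception for $D_n$.
As before, $V_v$ blocks the terms falsified by the value $v$.
The word of $x\ne z$ is $(V_0K^+V_1K^-)^\omega$, where $K^+$ and $K^-$ permit only the actions $c_i$ of the instructions \textsf{raise}~$x$ and \textsf{lower}~$x$ respectively.
If instruction $i$ is the \textsf{ask}, the word of $z$ is $(V_0[s_i][s_i,c_i][c_i]V_1K^-)^\omega$, and its $V_0$ also blocks $g_i$.
We add one action $\mathit{stop}$, which holds at $h_n$ in the positive word. Among the control letters only $C_1$ permits it, and the letter $V_0$ of $\mathit{acc}$ blocks it.
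Every action occurs in every period, so no piece can leave the board.

\emph{Correctness.}
If Learner wins the program, he plays each instruction as in Lemma~\ref{lem:complete}, opening a test with a true term instead of $c_i$.
After a pass with $\mathit{acc}=1$, the fugitive is on $h_n$ and the control token is on $C_1$, so he wins with $\mathit{stop}$.

Conversely, let $\tau$ be a winning strategy of the opponent.
Phases now repeat: after phase $i-1$, phase $i$ opens at the next play of an action of $E_i$.
The fugitive follows $\tau$ as in Section~\ref{sec:next}, and has one more option, which we call \emph{trailing}. It then stands on $g_{i-1}$ during phase $i$, and moves to $g_i$ when phase $i+1$ opens.
A trailing fugitive is never caught, since the control token blocks $g_{i-1}$ throughout phase $i$.

If phase $i+1$ opens while the fugitive waits on $g_i$, it starts trailing.
It also does so if during phase $i$ Learner plays one of $h_{i-1},c_{i-1},g_i,s_i$ that it has already passed, since it can then run around the cycle to $g_{i-1}$.
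The only other actions available in phase $i$ are $\mathit{stop}$ and the actions of instruction $i$ that the fugitive has not passed.
So, until it starts trailing, the argument of Lemma~\ref{lem:sound} applies: the token of a variable moves only in phases that assign it, $z$ follows $\tau$, and a test opens only if it is true.
The fugitive can then be caught only by $\mathit{stop}$, on $h_n$, with $\mathit{acc}=1$ after the last test of a pass. This never happens, because $\tau$ is winning.
We conclude with Lemmas~\ref{lem:win} and~\ref{lem:strategy}.
\end{proof}

\section{Perspectives and open problems}

Among the negation-free fragments over finite words, the short formula property fails exactly when until is present and conjunction is absent.
Unless $\NP=\PSPACE$, the same line separates the learning problems that are in $\NP$ from those that are not.
On the hard side, giving up minimality does not help. Deciding whether a formula exists is already $\PSPACE$-complete, and writing one down may take exponential time even with shared subformulas.

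We have not addressed $\NP$-hardness over a fixed alphabet for the fragments containing $\set{\U,\land}$.
Our proofs also raise three questions.
The alphabet of Theorem~\ref{thm:nonext} is large, and we do not know the least number of letters for which $\LTL(\U)$ is hard.
Theorem~\ref{thm:lasso} uses unboundedly many propositions, and it is natural to ask whether a fixed number suffices.
Finally, Proposition~\ref{prop:short} relies on the non-strict semantics of until, so it leaves open the gap between $\NP$ and $\PSPACE$ for the strict queries of~\cite{FKRSWZ23}.

\end{document}
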